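# Dynamic Networks with Arbitrary Time Scales: Minimax Inference for Sparse Gaussian Autoregressions without Mixing Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic Granger causal networks made of stationary blocks. Each block is a vector autoregression of order $p$ on $N$ nodes, with at most $s$ parents per node and independent Gaussian innovations of known variance. No bound is placed on mixing times, spectral densities, coefficients or condition numbers. We show that such networks can still be inferred, at a statistical cost governed by $\psi=(sp)^2+s\log N$. With $M$ blocks and $T$ observations, a partition-based estimator using best subset selection has prediction risk $\mathcal O(M(\psi+\log T)/T)$, and it localizes changes that are sufficiently large and separated. Within a block of length $n\ge C\psi$, false edges are controlled in finite samples and each lag-one coefficient is estimated at the rate $n^{-1/2}+\psi/n$. When $s\ge4$ and $sp$ exceeds an absolute constant, this rate is minimax. Under the same conditions and $T\ge CM\psi$, so is the risk bound, apart from its $\log T$ term. The main tool is an inequality showing that least squares on any $d$ predictable, jointly stationary Gaussian regressors uses $\mathcal O(d^2)$ degrees of freedom. The square cannot be improved.

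## 1 Introduction

Networks inferred from multivariate time series are a standard summary of complex systems in neuroscience and finance. Such systems reorganize from time to time, and between reorganizations they fluctuate on many time scales. Some of these scales may be far longer than the record.

Kang, Ganguly and Kolaczyk (2017) model the reorganizations by concatenating stationary vector autoregressions (VARs). For each node they select a partition of the time axis and a sparse neighborhood on each interval. They ask whether the changepoints can be found, whether false connections can be controlled in finite samples, and how large the overall risk is. Their analysis uses an irrepresentable condition, and their risk bound depends on the largest eigenvalue of the design. The model itself asks only that each block be stationary. We determine what can be learned under that assumption.

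Existing theory needs more. The bounds of Basu and Michailidis (2015) for sparse VARs involve extreme eigenvalues of the spectral density. Similar quantities enter the changepoint theory of Wang et al. (2019) and Safikhani and Shojaie (2022). Holberg and Ditlevsen (2023) obtain uniformly valid inference in fixed dimension, under conditions on the eigenvalues and Jordan decomposition.

Simchowitz et al. (2018) avoid mixing arguments, at the price of the log-determinant of a Gramian; see also Sarkar and Rakhlin (2019). That quantity is unbounded over sparse stationary networks. For general predictable regressors a logarithmic term of this kind is unavoidable (Lai and Wei, 1982). Chen et al. (2026) obtain a scale-free bound under a smoothness assumption on the covariates. For independent samples from a Gaussian graphical model, Misra et al. (2020) showed that no condition number is needed. We know of no counterpart for sparse time series networks. The difficulty is that the few series in a neighborhood receive feedback through the whole network and obey no low-order recursion of their own.

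Our contribution has three parts.

1. We prove that least squares on $d$ predictable stationary Gaussian regressors absorbs $\mathcal O(d^2)$ units of noise, whatever their joint spectrum and the sample size.
2. We answer the three questions above uniformly over all sparse piecewise stationary Gaussian VARs with independent unit-variance innovations.
3. We prove lower bounds for all procedures, when $s\ge4$ and $sp$ is large enough. In particular, uniform root-$T$ estimation of a lag-one coefficient is then possible exactly when $(sp)^2+s\log N=\mathcal O(\sqrt T)$.

Section 2 defines the model and estimators. Section 3 states the results, and Section 4 describes the network behind the quadratic lower bound. Proofs are in the appendix. Throughout, $C$ and $c$ are positive absolute constants whose values may change, and $L$ is the lag operator.

## 2 Partition-based dynamic network models

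### 2.1 Piecewise vector autoregressive models

Let $N\ge2$, $1\le s\le N$, $X_t\in\mathbb R^N$ and $Z_t=(X_{t-1}',\dots,X_{t-p}')'$. Consider

$$X_t(u)=\sum_{v=1}^N\sum_{\ell=1}^p\theta^{(\ell)}(u,v)X_{t-\ell}(v)+\epsilon_t(u)=\theta(u)'Z_t+\epsilon_t(u),\tag{1}$$

with independent $N(0,1)$ innovations. There is an edge $v\to u$ if some $\theta^{(\ell)}(u,v)\ne0$. Self-lags are allowed, so the restricted VARs of Kang et al. are included.

Let $\mathcal S_s$ be the set of vectors in $\mathbb R^{Np}$ whose nonzero entries involve at most $s$ nodes. Let $\mathcal V$ be the class of models (1) with every $\theta(u)\in\mathcal S_s$ and

$$\det\Big(I-\sum_\ell\theta^{(\ell)}\zeta^\ell\Big)\ne0\quad\text{for }|\zeta|\le1 .$$

Each member of $\mathcal V$ has a causal stationary solution.

**Assumption 1.** There are times $0=\tau_0<\dots<\tau_M=T$ such that the data on each block $B_j=(\tau_{j-1},\tau_j]$ are distributed as a stretch of the stationary solution of some $\theta_j\in\mathcal V$.

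The blocks may be arbitrarily dependent. The numbers $s$ and $p$ are known, while $M$ and the changepoints are not. For an interval $I=(a,b]$, write $I^\circ=(a+p,b]$. Equation (1) holds on $B_j^\circ$ with $\theta=\theta_j$.

We measure signal strength in block $j$ by the norm

$$|\delta|_j^2=\operatorname{Var}_{\theta_j}(\delta'Z_t\mid X_r,\ r<t-p).$$

For $p=1$ this is the Euclidean norm.

### 2.2 Network inference

For a node $u$ and an interval $I$, put

$$\mathrm{RSS}_u(I)=\min_{\beta\in\mathcal S_s}\sum_{t\in I^\circ}\big(X_t(u)-\beta'Z_t\big)^2,$$

and let $\hat\theta_I(u)$ be a minimizer. The partition for node $u$ is

$$\hat{\mathcal P}_u\in\operatorname*{arg\,min}_{\mathcal P}\Big\{\sum_{I\in\mathcal P}\mathrm{RSS}_u(I)+\lambda\,\#\mathcal P\Big\}.\tag{2}$$

The minimum is over all interval partitions (recursive partitioning, RP) or, when $T$ is a power of two, over recursive dyadic partitions (RDP). This is the criterion of Kang et al., with subset selection in place of the group lasso.

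Let $\mathrm{RSS}^{-v}_u(I)$ be the same minimum over vectors not involving $v$. We select the edge $v\to u$ on $I$ when

$$\mathrm{RSS}^{-v}_u(I)>\mathrm{RSS}_u(I)+\lambda.\tag{3}$$

To estimate a lag-one coefficient, let $\hat e_t(u)=X_t(u)-\hat\theta_I(u)'Z_t$. Let $J$ be $I^\circ$ without its first point, and define

$$\tilde\theta(u,v)=\hat\theta_I^{(1)}(u,v)+\frac1{|J|}\sum_{t\in J}\hat e_t(u)\hat e_{t-1}(v).\tag{4}$$

This is a one-step correction in the manner of Zhang and Zhang (2014). Using the lagged innovation as an instrument is the idea underlying lag augmentation (Toda and Yamamoto, 1995).

### 2.3 Implementation

Dynamic programming solves (2) with $\mathcal O(T^2)$ evaluations of $\mathrm{RSS}_u$ for RP and $\mathcal O(T)$ for RDP. Each evaluation consists of $\binom Ns$ least squares fits. The cost is polynomial for fixed $s$. We claim no computational efficiency when $s$ grows.

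## 3 Theoretical properties

Recall that $\psi=(sp)^2+s\log N$. We begin with the inequality on which all the upper bounds rest.

### 3.1 Least squares with stationary regressors

**Theorem 3.1.** *Let $(x_t,\epsilon_t)_{t\in\mathbb Z}$ be a centered stationary Gaussian process in $\mathbb R^d\times\mathbb R$. Suppose that $\epsilon_t\sim N(0,1)$ is independent of $\{x_r:r\le t\}\cup\{\epsilon_r:r<t\}$. Let $\mathbf X$ have rows $x_1',\dots,x_n'$, and let $\mathcal D\subset\mathbb R^n$ be a fixed subspace of dimension at most $d$. If $P$ is the orthogonal projection onto $\mathcal D+\operatorname{col}(\mathbf X)$, then for all $n\ge1$ and $\alpha\in(0,1)$,*

$$\mathbb P\Big(\|P\epsilon\|^2>C\{d^2+\log(1/\alpha)\}\Big)\le\alpha .$$

Here $\|P\epsilon\|^2$ is the in-sample error of least squares. The subspace $\mathcal D$ accommodates intercepts and trends. The regressors need not be ergodic or have a spectral density.

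For regressors independent of the noise, $d^2$ could be replaced by $d$. In general it cannot: Theorem 3.5(iii) with $N=s=4$ and $M=1$ gives examples with $\mathbb E\|P\epsilon\|^2\ge cd^2$.

Stationarity cannot be dropped either. Take $y_t=2y_{t-1}+\epsilon_t$, $y_0=0$, $x_t=y_{t-1}$ and $\mathcal D=\operatorname{span}(2^t)$. The range of $P$ then contains the sequence $\sum_{r\ge t}2^{t-r}\epsilon_r$, so $\|P\epsilon\|^2$ is of order $n$.

### 3.2 Changepoint estimation

Define the size of the change at $\tau_j$ for node $u$ by

$$\Delta_j(u)^2=\min_\beta\big\{|\beta-\theta_j(u)|_j^2+|\beta-\theta_{j+1}(u)|_{j+1}^2\big\}.$$

For $p=1$ this equals $\|\theta_{j+1}(u)-\theta_j(u)\|^2/2$.

**Theorem 3.2.** *Let Assumption 1 hold, and use RP with $\lambda\ge C\{\psi+\log(T/\alpha)\}$. With probability at least $1-\alpha$, the following hold for every $u$.*

*(i) No two adjacent intervals of $\hat{\mathcal P}_u$ lie in the same block. In particular, no changepoint is declared if $M=1$.*

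*(ii) Whenever $\Delta_j(u)>0$ and both $B_j$ and $B_{j+1}$ have length at least $r=\lceil C\lambda\{p+\Delta_j(u)^{-2}\}\rceil$, the partition $\hat{\mathcal P}_u$ has a changepoint within $r$ of $\tau_j$.*

### 3.3 Finite sample control of Type I error and inference for edges

Define the strength of $v\to u$ in block $j$ as $\kappa(u,v)=\min|\beta-\theta_j(u)|_j$, where $\beta$ ranges over vectors not involving $v$. For $p=1$ this is $|\theta^{(1)}_j(u,v)|$.

**Theorem 3.3.** *Let Assumption 1 hold. Fix an interval $I\subset B_j$, and put $n=|I|-p-1$ and $\Psi=\psi+\log(1/\alpha)$. Let $\lambda\ge C\Psi$. With probability at least $1-\alpha$, the following hold for all $u,v$.*

*(i) Rule (3) selects no false edge. If $n\ge Cp\lambda$, it selects every edge with $n\kappa(u,v)^2\ge C\lambda$.*

*(ii) If $n\ge C\Psi$, then*

$$\Big|\tilde\theta(u,v)-\theta_j^{(1)}(u,v)-\frac1n\sum_{t\in J}\epsilon_t(u)\epsilon_{t-1}(v)\Big|\le\frac{C\Psi}n .$$

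Part (i) implies that distinct connected components are joined with probability at most $\alpha$. Replacing $\alpha$ by $\alpha/T^2$ makes the theorem simultaneous over all intervals contained in a block, including those chosen from the data.

The average in (ii) has mean zero and variance $1/n$. It is asymptotically normal, and its law does not depend on the network. The error is therefore $\mathcal O_P(n^{-1/2}+\psi/n)$ uniformly over $\mathcal V$. When $\psi=o(\sqrt n)$, the usual normal confidence intervals are uniformly valid.

### 3.4 Risk analysis

Fix $u$, and let $\mu_t=\theta_j(u)'Z_t$ for $t\in B_j^\circ$. For $I\in\hat{\mathcal P}_u$, put $\hat\mu_t=\hat\theta_I(u)'Z_t$ on $I^\circ$ and $\hat\mu_t=X_t(u)$ on $I\setminus I^\circ$. Define

$$R(\hat\mu)=\frac1T\,\mathbb E\sum_{j=1}^M\sum_{t\in B_j^\circ}(\hat\mu_t-\mu_t)^2 .$$

Each summand is twice the Kullback–Leibler divergence between the true and fitted one-step conditional laws.

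**Theorem 3.4.** *Under Assumption 1, with $T\ge2$ and $\lambda\ge C(\psi+\log T)$,*

$$R(\hat\mu_{RP})\le\frac{CM\lambda}T,\qquad R(\hat\mu_{RDP})\le\frac{CM\lambda\log T}T .$$

### 3.5 Lower bounds

**Theorem 3.5.** *Let $4\le s\le N$, $sp\ge C$ and $u\ne v$. In (i) and (ii), the data form one stationary block of length $T$.*

*(i) Let $T\ge C$. Within $\mathcal V$, consider testing that $u$ and $v$ lie in different connected components against*

$$\theta^{(1)}(u,v)\ge c\min\{1,(sp)^2/T\}.$$

*For every test, the maximal Type I and Type II error probabilities sum to at least $3/4$.*

*(ii) If $T\ge C\psi$, every estimator $\hat\theta$ satisfies*

$$\sup_{\mathcal V}\mathbb P\Big(|\hat\theta-\theta^{(1)}(u,v)|\ge c\big(T^{-1/2}+\psi/T\big)\Big)\ge\frac14 .$$

*(iii) If $T\ge CM\psi$, every estimator $\hat\mu$ has $R(\hat\mu)\ge cM\psi/T$ for some model satisfying Assumption 1. This remains true for independent blocks with known changepoints.*

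Thus (4) attains the minimax rate, with no logarithmic gap, throughout the range of (ii). With $\lambda\asymp\psi+\log T$, the RP estimator attains the minimax order of risk in (iii) whenever $\log T=\mathcal O(\psi)$.

## 4 Illustration: slow fluctuations that hide an edge

The quadratic term has a simple explanation. On a record of length $n$, an unknown trend with $m$ parameters conceals a frequency band of width about $m/n$. Inside that band, it conceals a change in the spectrum by a factor as large as $e^{cm}$. Autoregressive coefficients depend on integrals of the log-spectrum, so they can move by about $m\cdot m/n$ without detection.

To realize this, let $m$ be large, $n\ge m^2$ and $b=m/(100n)$. Write $w(\omega)=|1-e^{i\omega}|$. By the Fejér–Riesz theorem, there is a real polynomial $a_b$ of degree $m$, with no zeros in the closed unit disc and $a_b(0)>0$, such that

$$|a_b(e^{i\omega})|^2=w(\omega)^{2m}+b^{2m}.$$

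Define two stationary autoregressions, driven by standard white noise, by

$$a_\pm(\zeta)=a_b(\pm\zeta)\,a_{b/2}(\mp\zeta),\qquad a_\pm(L)z^\pm=\epsilon^\pm .\tag{5}$$

The mirrored factors give them the same innovation variance.

Now take two series $z_1,z_2$ whose sum and difference are independent. The process $(z_1-z_2)/\sqrt2$ is a copy of $z^+$. The process $(z_1+z_2)/\sqrt2$ is a copy of $z^+$ under $H_0$ and of $z^-$ under $H_1$. We observe the four series $y_1,y_2,W_1,W_2$, where

$$y_i=z_i+\sum_{j=1}^{4m}\phi_{ij}L^jW_i\tag{6}$$

and the $W_i$ are very persistent autoregressions of order $4m$, independent of each other and of the $z_i$.

Under $H_0$, the nodes $y_1$ and $y_2$ lie in different components. Under $H_1$, they are joined by a lag-one coefficient of at least $cm^2/n$. We show in Section 6.5 that the hypotheses are nearly indistinguishable when the $\phi_{ij}$ are unknown.

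## 5 Conclusion

For sparse Gaussian networks, stationarity within blocks suffices for changepoint estimation, error control and risk bounds. The price of allowing arbitrary time scales is that the number of coefficients per node is squared.

Several questions remain. Our estimators search over subsets and use known innovation variances. The quadratic lower bound uses self-lags and very large coefficients on auxiliary edges, and we do not know whether bounding the coefficients lowers the price. Extensions to non-Gaussian innovations would also be of interest.

## 6 Appendix

We use three standard Gaussian facts.

- **(G1)** If $g$ is a standard Gaussian vector and $A$ is symmetric, then $g'Ag\le\operatorname{tr}A+2\|A\|_F\sqrt x+2\|A\|x$ with probability at least $1-e^{-x}$ (Boucheron et al., 2013, Chapter 2).
- **(G2)** The smallest singular value of an $n\times d$ standard Gaussian matrix is at least $\sqrt n-\sqrt d-\sqrt{2x}$ with probability at least $1-e^{-x}$ (Davidson and Szarek, 2001).
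- **(G3)** A polynomial $f$ of degree at most $d$ in jointly Gaussian variables satisfies $\|f\|_{L^4}\le3^{d/2}\|f\|_{L^2}$ (Janson, 1997, Chapter 5).

### 6.1 Proof of Theorem 3.1

The first lemma says that a stationary process which is hard to predict cannot nearly satisfy a short recursion.

**Lemma 6.1.** *For a centered scalar stationary Gaussian process $g$ and integers $m,h\ge1$,*

$$\operatorname{Cov}(g_h,g_{2h},\dots,g_{mh})\succeq256^{-m}\operatorname{Var}(g_{2mh}\mid g_r,\ r\le0)\,I_m .$$

*Proof.* Let $a$ be a real polynomial of degree less than $m$ whose coefficient vector has unit norm. Reflecting roots in the unit circle, write $|a|=A|b|$ on the circle, where $b(\zeta)=\prod_i(1-\alpha_i\zeta)$ is real, has fewer than $m$ factors, and $|\alpha_i|\le1$. Since $1\le\sup_{|\zeta|=1}|a|\le2^mA$, we have $A\ge2^{-m}$.

The Taylor coefficients of $1/b$ are dominated by those of $(1-\zeta)^{-m}$. Let $f$ be the truncation of $1/b$ to degrees below $2m$. Evaluating the dominating series at $1/2$ shows that the absolute coefficients of $f$ sum to at most $2^{2m}2^m=8^m$.

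The polynomial $fb-1$ is divisible by $\zeta^{2m}$. Hence $f(L^h)b(L^h)g_{2mh}$ is the error of a predictor of $g_{2mh}$ from $\{g_r:r\le0\}$. By the spectral representation, its standard deviation is at most $16^m$ times that of $a(L^h)g_0$. Minimize over $a$. ∎

The second lemma turns a bound for each direction into a bound for all directions at once. It needs no upper bound on the covariance, as a covering argument would.

**Lemma 6.2.** *Let $G$ be an $m\times d$ matrix, $m\ge d$, with centered jointly Gaussian entries. Suppose that $\Gamma\succeq0$ and $\operatorname{Cov}(G\beta)\succeq(\beta'\Gamma\beta)I_m$ for every $\beta$. Then for $R\ge1$,*

$$\mathbb P\big(G'G\not\succeq R^{-2}\Gamma\big)\le4\cdot3^dR^{d-m/2}.$$

*Proof.* Adding a small multiple of an independent standard Gaussian matrix preserves the hypothesis, and the event in question is open. By Fatou's lemma, we may therefore assume that $V=G'G$ is invertible almost surely.

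Given $G$, draw $\tilde\beta\sim N(0,V^{-1})$. With $F=(\det V)^{1/2}$, the marginal density of $\tilde\beta$ is

$$f(\beta)=(2\pi)^{-d/2}\,\mathbb E\big[Fe^{-\|G\beta\|^2/2}\big].$$

Fix $\beta$ with $\beta'\Gamma\beta\ge1$, and reweight the law of $G$ by $e^{-\|G\beta\|^2/2}$. The normalized law is again Gaussian; denote its expectation by $\mathbb E_\beta$. Under it, $G\beta$ has covariance $K(I+K)^{-1}\succeq I/2$, where $K=\operatorname{Cov}(G\beta)$. Thus

$$\mathbb E_\beta e^{-(R^2-1)\|G\beta\|^2}\le R^{-m}.$$

By the Cauchy–Binet formula, $F^2$ is a sum of squares of polynomials of degree $d$. So (G3) and Minkowski's inequality give $\|F\|_4\le3^{d/2}\|F\|_2$ under the new law. Hölder's inequality $\|F\|_2\le\|F\|_1^{1/3}\|F\|_4^{2/3}$ then gives $\|F\|_2\le3^d\|F\|_1$. By Cauchy–Schwarz,

$$\frac{f(R\beta)}{f(\beta)}=\frac{\mathbb E_\beta\big[Fe^{-(R^2-1)\|G\beta\|^2/2}\big]}{\mathbb E_\beta F}\le3^dR^{-m/2}.$$

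Consequently,

$$\mathbb P(\tilde\beta'\Gamma\tilde\beta\ge R^2)=R^d\int_{\beta'\Gamma\beta\ge1}f(R\beta)\,d\beta\le3^dR^{d-m/2}.$$

If $V\not\succeq R^{-2}\Gamma$, then $V^{-1/2}\Gamma V^{-1/2}$ has an eigenvalue above $R^2$. Given such a $G$, the event $\tilde\beta'\Gamma\tilde\beta\ge R^2$ has probability at least $\mathbb P(\chi_1^2\ge1)>1/4$. The lemma follows. ∎

*Proof of Theorem 3.1.* It suffices to show that $\mathbb P(\|P\epsilon\|^2>Ck^2)\le10e^{-k^2}$ for every integer $k\ge d$. If $n<5k$, this follows from (G1), so assume $n\ge5k$. Put

$$\mathcal F_t=\sigma(x_r,\ r\le t+1;\ \epsilon_r,\ r\le t),\qquad\Gamma=\operatorname{Cov}(x_n\mid\mathcal F_0).$$

*Step 1: a lower bound on the design.* Let $h=\lfloor n/(5k)\rfloor$, so that $10kh\ge n$. The set $\{1,\dots,n\}$ contains $h$ disjoint progressions of length $5k$ and step $h$. Let $\mathbf X_i$ and $\mathcal D_i$ be the restrictions of $\mathbf X$ and $\mathcal D$ to the $i$th progression.

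Prediction variance increases with the horizon and decreases with more conditioning. Lemma 6.1, applied to $\beta'x_t$, therefore gives

$$\operatorname{Cov}(\mathbf X_i\beta)\succeq256^{-5k}(\beta'\Gamma\beta)I .$$

Let $O_i$ have $4k$ orthonormal columns orthogonal to $\mathcal D_i$. Apply Lemma 6.2 to $O_i'\mathbf X_i$ with $R=3e^k$. Outside an event of probability $4e^{-k^2}$,

$$\operatorname{dist}(\mathbf X_i\beta,\mathcal D_i)^2\ge e^{-Ck}\beta'\Gamma\beta\quad\text{for all }\beta .$$

By Markov's inequality, this holds for at least half of the progressions, except with probability $8e^{-k^2}$. Summing over them gives

$$\operatorname{dist}(\mathbf X\beta,\mathcal D)^2\ge e^{-Ck}\,n\,\beta'\Gamma\beta\quad\text{for all }\beta.\tag{7}$$

*Step 2: a well-scaled predictable design.* Write $\mathbf X=\mathbf X^0+\mathbf X^+$, where $\mathbf X^0=\mathbb E[\mathbf X\mid\mathcal F_0]$. By stationarity, row $t$ of $\mathbf X^+$ has covariance $\operatorname{Cov}(x_n\mid\mathcal F_{n-t})\preceq\Gamma$. Using a pseudoinverse, we can write $\mathbf X^+=H_1(n\Gamma)^{1/2}$ with $\mathbb E\|H_1\|_F^2\le d$. By (G1), $\|H_1\|^2\le5k^3$ except with probability $e^{-k^2}$.

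Let $H_0$ be an $\mathcal F_0$-measurable orthonormal basis of $\mathcal D+\operatorname{col}(\mathbf X^0)$, padded with zeros to $2d$ columns. Put $H=(H_0,H_1)$. Row $t$ of $H$ is $\mathcal F_{t-1}$-measurable.

Every $y\in\mathcal D+\mathbf X\beta$ can be written as $H\vartheta=H_0\vartheta_0+H_1\vartheta_1$, with

$$\vartheta_1=(n\Gamma)^{1/2}\beta,\qquad\|\vartheta_0\|\le\|y\|+\|H_1\|\|\vartheta_1\|.$$

By (7), there is a deterministic $\eta=e^{-Ck}$ such that $\eta\|\vartheta\|^2\le\|y\|^2$ for all such $y$.

*Step 3: self-normalization.* We use the method of mixtures, as in Abbasi-Yadkori et al. (2011). For fixed $\vartheta$, the variable $\exp(\vartheta'H'\epsilon-\|H\vartheta\|^2/2)$ has mean one. Integrate over $\vartheta\sim N(0,\eta^{-1}I)$ and apply Markov's inequality. Except with probability $e^{-k^2}$,

$$Q:=\epsilon'H(H'H+\eta I)^{-1}H'\epsilon\le\log\det(I+H'H/\eta)+2k^2 .$$

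Since $H$ has $3d$ columns and $\|H\|^2\le1+5k^3$, this gives $Q\le Ck^2$. Every $y$ in the range of $P$ now satisfies

$$\langle y,\epsilon\rangle^2\le(\|y\|^2+\eta\|\vartheta\|^2)\,Q\le2Q\|y\|^2 .$$

Hence $\|P\epsilon\|^2\le2Q$. ∎

### 6.2 Proof of Theorem 3.2

**Lemma 6.3.** *Consider the stationary solution of $\theta_j\in\mathcal V$ and an interval $J$ of length $n$. Put $q=C\{\psi+\log(1/\alpha)\}$, so that $q\ge p$. With probability at least $1-\alpha$, the following hold for all nodes $u$ and all $\delta\in\mathcal S_{2s}$. Norms and inner products are over $t\in J$.*

*(a) $|\langle\epsilon_t(u),\delta'Z_t\rangle|\le\sqrt q\,\|\delta'Z_t\|$.*

*(b) The same holds with $Z_{t-1}$ in place of $Z_t$. Also, $|\langle\epsilon_{t-1}(u),y_t\rangle|\le\sqrt q\,\|y_t\|$ for $y_t=\delta'Z_t-\delta_u\epsilon_{t-1}(u)$, where $\delta_u$ is the coefficient of $X_{t-1}(u)$.*

*(c) $\big|\|\epsilon_t(u)\|^2-n\big|\le\sqrt{nq}+q$.*

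*(d) If $n\ge Cpq$, then $\|\delta'Z_t\|^2\ge n|\delta|_j^2/4$.*

*Proof.* There are at most $N^{2s+1}$ choices of a node and a maximal support. Each support gives $d\le2sp$ regressors. Parts (a) and (b) follow from Theorem 3.1 and a union bound. For the second claim in (b), use the regressors $Z_t$ with $\epsilon_{t-1}(u)$ subtracted from the entry $X_{t-1}(u)$. These and their past are independent of $\epsilon_{t-1}(u)$, jointly with the earlier innovations. Part (c) follows from (G1).

For (d), fix a support and a residue class of $J$ modulo $p$, with $n'$ elements. On the support, write

$$Z_t=Z_t^0+\Sigma^{1/2}\xi_t,\qquad Z_t^0=\mathbb E[Z_t\mid X_r,\ r<t-p],$$

with $\xi_t$ standard Gaussian. Then $|\delta|_j=\|\Sigma^{1/2}\delta\|$. Along the residue class, the $\xi_t$ are independent, and Theorem 3.1 applies to $(Z_t^0,a'\xi_t)$ for each unit vector $a$.

Let $\Xi$ have rows $\xi_t'$, and let $P$ project onto the span of the regressors $Z^0_t$. A $1/2$-net of $5^d$ unit vectors gives $\|P\Xi\|\le C\sqrt q$, simultaneously over supports and classes. Together with (G2), this shows that on each class

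$$\|\delta'Z_t\|\ge\|(I-P)\Xi\Sigma^{1/2}\delta\|\ge(\sqrt{n'}-C\sqrt q)\,|\delta|_j\ge\tfrac12\sqrt{n'}\,|\delta|_j .$$

Square and sum over the classes. ∎

Apply the lemma at level $\alpha/T^2$ to every interval contained in some $B_j^\circ$. Let $\mathcal E$ be the event that (a), (c) and (d) hold on all of them, so that $\mathbb P(\mathcal E)\ge1-\alpha$. We may take $\lambda\ge8q$. Write $\epsilon$ for $\epsilon(u)$. On $\mathcal E$, part (a) gives

$$\|\epsilon\|^2_{I^\circ}-q\le\mathrm{RSS}_u(I)\le\|\epsilon\|_{I^\circ}^2\qquad(I\subset B_j),\tag{8}$$

$$\|\epsilon-\delta'Z\|_J^2-\|\epsilon\|_J^2\ge\tfrac12\|\delta'Z\|_J^2-2q\qquad(J\subset B_j^\circ,\ \delta\in\mathcal S_{2s}).\tag{9}$$

*Part 1.* Suppose that two adjacent intervals of $\hat{\mathcal P}_u$ lie in one block. Merging them adds an interval of at most $p$ points to the sum of squares. By (8) and (c), the sum increases by at most $5q<\lambda$. This contradicts optimality.

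*Part 2.* Suppose that $(\tau_j-r,\tau_j+r]$ lies in one $I\in\hat{\mathcal P}_u$. Cut $I$ at $\tau_j-r$, $\tau_j$ and $\tau_j+r$. Keep $\hat\theta_I(u)$ on the outer pieces and use the true coefficients on the inner pieces. The penalty grows by at most $3\lambda$, and discarding the initial points of the new pieces can only lower the sum of squares.

Optimality, (9) and (d) now give

$$\frac{r-p}8\Big\{|\hat\theta_I(u)-\theta_j(u)|_j^2+|\hat\theta_I(u)-\theta_{j+1}(u)|_{j+1}^2\Big\}\le3\lambda+4q .$$

Thus $(r-p)\Delta_j(u)^2\le28\lambda$, contrary to the choice of $r$. ∎

### 6.3 Proof of Theorem 3.3

Apply Lemma 6.3 at level $\alpha/3$ to $I^\circ$, $J$ and $J-1$. We may take $\lambda\ge8q$.

*Part 1.* If $v\to u$ is absent, the true vector is feasible for $\mathrm{RSS}_u^{-v}$. By (8), $\mathrm{RSS}_u^{-v}-\mathrm{RSS}_u\le q<\lambda$. If $n\ge Cp\lambda$, then (8), (9) and (d) show that this difference is at least $n\kappa(u,v)^2/8-2q$. This proves (i).

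*Part 2.* Put $\delta=\hat\theta_I(u)-\theta_j(u)$ and $\bar\delta=\hat\theta_I(v)-\theta_j(v)$. By optimality and (9), both $\|\delta'Z\|^2_{I^\circ}$ and $\|\bar\delta'Z\|^2_{I^\circ}$ are at most $4q$. With $\xi_t=\epsilon_{t-1}(v)$ and sums over $J$,

$$\langle\hat e_t(u),\hat e_{t-1}(v)\rangle=\langle\epsilon_t(u),\xi_t\rangle-\langle\epsilon_t(u),\bar\delta'Z_{t-1}\rangle+\langle\delta'Z_t,\bar\delta'Z_{t-1}\rangle-\langle\xi_t,\delta'Z_t\rangle .$$

The second term has absolute value at most $2q$ by (b). The third has absolute value at most $4q$ by Cauchy–Schwarz.

For the last term, write $\delta'Z_t=\delta_v\xi_t+y_t$. By (b),

$$4q\ge\|\delta'Z\|^2\ge\delta_v^2(\|\xi\|^2-2q)+\tfrac12\|y\|^2 .$$

For $n\ge16q$, part (c) gives $\|\xi\|^2-2q\ge n/2$. Hence $\delta_v^2\le8q/n$ and $\|y\|^2\le8q$, so

$$|\langle\xi,\delta'Z\rangle-n\delta_v|\le|\delta_v|(\sqrt{nq}+q)+\sqrt q\,\|y\|\le Cq .$$

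In (4), the resulting term $-\delta_v$ cancels the error of $\hat\theta_I^{(1)}(u,v)$. ∎

### 6.4 Proof of Theorem 3.4

Outside $\bigcup_jB_j^\circ$, set $\mu_t=X_t(u)$ and $\epsilon_t=0$. There is an admissible partition refining the true one, of size $M_0=M$ for RP and $M_0\le M\log_2T$ for RDP. Let $\hat M=\#\hat{\mathcal P}_u$. Comparison with this partition gives

$$\|X(u)-\hat\mu\|^2+\lambda\hat M\le\|\epsilon\|^2+\lambda M_0.\tag{10}$$

With $e=\hat\mu-\mu$, this reads $\|e\|^2\le2\langle\epsilon,e\rangle+\lambda(M_0-\hat M)$.

Fewer than $M+\hat M$ of the sets $I\cap B_j^\circ$, $I\in\hat{\mathcal P}_u$, are nonempty. Each is the union of $I^\circ\cap B_j^\circ$ and an interval of at most $p$ points. On $\mathcal E$, part (a) applies to the first piece, and (c) gives $\|\epsilon\|^2\le3q$ on the second. By Cauchy–Schwarz,

$$\langle\epsilon,e\rangle\le\{4q(M+\hat M)\}^{1/2}\|e\|.$$

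Therefore $\tfrac12\|e\|^2\le8q(M+\hat M)+\lambda(M_0-\hat M)\le2\lambda M_0$.

Off $\mathcal E$, (10) gives $\|e\|^2\le4\|\epsilon\|^2+2\lambda M_0$. Take $\alpha=T^{-2}$. Since $\mathbb E\|\epsilon\|^4\le3T^2$, this event contributes at most $C\lambda M_0$ to $\mathbb E\|e\|^2$. ∎

### 6.5 Proof of Theorem 3.5

We use the notation of Section 4, and put

$$\varrho=mb=\frac{m^2}{100n},\qquad F_\pm(\zeta)=\frac{(1-\zeta^2)^m}{a_\pm(\zeta)},\qquad\chi_b=\frac{w^{2m}}{w^{2m}+b^{2m}}.$$

On the unit circle, $|F_+|^2=\chi_b(\omega)\chi_{b/2}(\omega+\pi)\le1$. Also $F_-(\zeta)=F_+(-\zeta)$. On any window of times, let $\mathcal D_k$ denote the sequences annihilated by $(1-L^2)^k$.

**Lemma 6.4.** *Let $m\ge C$ and $n\ge m^2$.*

*(a) We have $a_+(0)=a_-(0)$ and $a_\pm'(0)/a_\pm(0)=\pm\gamma$, where $\gamma\ge c\varrho$.*

*(b) Modulo $\mathcal D_{2m}$, the laws of $z^+$ and $z^-$ on $n$ consecutive times are within $1/100$ in total variation.*

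*(c) Let $\mathsf F_\pm$ be the lower triangular Toeplitz matrices of the Taylor coefficients of $F_\pm$, of size at least $n/4$. Then $\|\mathsf F_\pm\|\le1$ and $\|\mathsf F_--\mathsf F_+\|_F^2\ge cm^2$.*

*Proof.* (a) The identities follow from $a_-(\zeta)=a_+(-\zeta)$. The real part of $\log(a_+/a_-)$ on the circle is $g(\omega)=\nu(\omega)-\nu(\pi-\omega)$, where

$$\nu=\frac12\log\frac{w^{2m}+b^{2m}}{w^{2m}+(b/2)^{2m}}.$$

Since $\nu$ decreases in $w$, the function $g$ has the sign of $\cos\omega$. For $|\omega|\le b/2$,

$$g(\omega)\ge\tfrac12\log\{(1+4^m)/2\}-b^{2m}\ge m/4 .$$

Hence $2\gamma=\pi^{-1}\int_{-\pi}^{\pi}g(\omega)\cos\omega\,d\omega\ge cmb$.

(b) Observing $z^+$ modulo $\mathcal D_{2m}$ is equivalent to observing $v^+=(1-L^2)^mz^+$ on the last $n-2m$ times, modulo $\mathcal D_m$. Normalize spectral densities so that white noise has density one. Let $\ell_1,\ell_2$ be stationary Gaussian processes, independent of each other and of $v^+$, with densities

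$$1-\chi_b(\omega)\qquad\text{and}\qquad\chi_b(\omega)\{1-\chi_{b/2}(\omega+\pi)\}.$$

Then $v^++\ell_1+\ell_2$ is white noise.

The process $(1-L)^m\ell_1$ has spectral density at most $b^{2m}$. Let $S$ be the partial-sum matrix. On the window, $\ell_1$ differs from $S^m(1-L)^m\ell_1$ by a polynomial of degree less than $m$. The entries of $S^m$ are at most $(2n)^{m-1}/(m-1)!$. Hence

$$\mathbb E\operatorname{dist}(\ell_1,\mathcal D_m)^2\le b^{2m}\|S^m\|_F^2\le\Big\{\frac{(2nb)^m}{(m-1)!}\Big\}^2\le9^{-2m}.$$

The same bound holds for $\ell_2$, using $1+L$. So the projection of $v^+$ onto $\mathcal D_m^\perp$ has covariance $I-E$, with $E\succeq0$ and $\operatorname{tr}E\le2\cdot9^{-2m}$. Its Kullback–Leibler divergence from the standard Gaussian law is at most $\operatorname{tr}E^2$. The same holds for $z^-$, and Pinsker's inequality gives (b).

(c) The operator norm bound follows from $|F_\pm|\le1$. Put $r=1-\varrho$, and let $P_r$ be the Poisson kernel. Then

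$$\log\frac{a_+(r)}{a_-(r)}=\frac1{2\pi}\int_{|\omega|\le\pi/2}\{P_r(\omega)-P_r(\pi-\omega)\}g(\omega)\,d\omega\ge c .$$

Indeed, the integrand is nonnegative, and it is at least $\{1/(2\varrho)-1\}m/4$ for $|\omega|\le b/2$.

Jensen's formula and $\int\log w=0$ give

$$\log a_b(0)=\frac1{4\pi}\int_{-\pi}^\pi\log\{1+(b/w)^{2m}\}\,d\omega\le\frac m{4\pi}\int_{-\pi}^\pi\log(1+b^2/w^2)\,d\omega\le C\varrho .$$

Thus $-\log F_\pm(0)\le C\varrho$. Harnack's inequality for the nonnegative harmonic function $-\log|F_-|$ gives $F_-(r)\ge c$.

Write $F_--F_+=\sum_jD_j\zeta^j$. The preceding bounds give

$$\sum_jD_jr^j=F_-(r)\Big\{1-\frac{a_-(r)}{a_+(r)}\Big\}\ge c,\qquad\sum_jD_j^2\le4\{1-F_+(0)^2\}\le C\varrho .$$

By Cauchy–Schwarz,

$$c\le\varrho^{-1/2}\Big(\sum_{j\le n/8}D_j^2\Big)^{1/2}+Ce^{-m^2/800}.$$

For large $m$, it follows that $\sum_{j\le n/8}D_j^2\ge c\varrho$. Each of these coefficients occurs at least $n/8$ times in $\mathsf F_--\mathsf F_+$. ∎

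We now prove the theorem. By relabeling, take $u=1$ and $v=2$. Nodes not mentioned in a construction are isolated white noise.

*Part 1: hiding an edge.* Put

$$m=\lfloor\min(sp/48,\sqrt T)\rfloor,\qquad k=\lceil6m/p\rceil,\qquad n=T+(k-1)p .$$

Then $4k\le s$ and $m^2\le T\le n\le2T$. We first observe the four series of (6) at the $n$ times $1-(k-1)p,\dots,T$.

Given $\phi$, they form a stable VAR of order $6m$ with independent innovations, since the system is block triangular. Multiplying both $y_i$ by $a_+(0)$ makes all innovation variances one. Under $H_1$, the innovation of $z_1$ is proportional to

$$\tfrac12(a_-+a_+)(L)z_1+\tfrac12(a_--a_+)(L)z_2 .$$

By Lemma 6.4(a), $\theta^{(1)}(1,2)=\gamma\ge cm^2/T$.

Choose $4m$ distinct points $\zeta_j$ on the unit circle, closed under conjugation, with half near $1$ and half near $-1$. Let $\prod_j(1-\rho\zeta_jL)W_i$ be standard white noise, where $\rho<1$. Let $\mathcal M_i\subset\mathbb R^n$ be the span of the $4m$ lags of $W_i$ in (6).

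As $\rho\uparrow1$, partial fractions show that $(1-\rho^2)^{1/2}W_i$ converges in finite-dimensional distributions to $\sum_j\xi_j\zeta_j^t$, with Gaussian amplitudes that are nonzero almost surely. By the Vandermonde determinant, the lags of this limit span the solutions of the recursion $\prod_j(1-\zeta_jL)y=0$. That space tends to $\mathcal D_{2m}$ as $\zeta_j\to\pm1$. We can therefore make $\mathcal M_i$ arbitrarily close to $\mathcal D_{2m}$ in probability.

Give the $\phi_{ij}$ independent $N(0,R^2)$ priors and condition on $W$. A fixed shift in $\mathcal M_1\times\mathcal M_2$ changes the law of the added term in (6) by $o(1)$ in total variation as $R\to\infty$. So the distance between the hypotheses is asymptotically at most that between the laws of $(z_1,z_2)$ modulo $\mathcal M_1\times\mathcal M_2$.

This last distance is continuous in the subspaces, because the Gaussian laws are nondegenerate. At $\mathcal D_{2m}\times\mathcal D_{2m}$ it is at most $1/100$, by passing to sums and differences and using Lemma 6.4(b). We may thus fix $\zeta_j$, $\rho$ and $R$ so that the two mixtures are within $1/50$.

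*Part 2: reducing the order to $p$.* If $k=1$, nothing is needed. Otherwise $p<6m\le T$. For each of the four series $Y=Y^{[0]}$, add relay nodes

$$Y_t^{[j]}=Y_{t-p}^{[j-1]}+\sigma\eta_t^{[j]},\qquad1\le j<k,$$

with independent standard white noises $\eta^{[j]}$. In the four original equations, replace $Y_{t-jp-\ell}$ by $Y^{[j]}_{t-\ell}$ for $1\le\ell\le p$.

This is a VAR of order $p$ on $4k\le s$ nodes. Taking a Schur complement shows that the determinant of its lag polynomial is unchanged, so it is stable. After the relay nodes are divided by $\sigma$, it belongs to $\mathcal V$. The separation of components under $H_0$ and the coefficient $\gamma$ under $H_1$ are preserved.

Define $\bar Y_t=Y^{[0]}_t$ for $1\le t\le T$, and $\bar Y_{t-jp}=Y_t^{[j]}$ for $1\le t\le p$. The data are in linear bijection with $\bar Y$ and $(\eta_t)_{p<t\le T}$. The bijection depends on neither the hypothesis nor $\phi$.

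As $\sigma\to0$, this Gaussian vector converges in law to the data of Part 1 together with independent white noise. The limit is nondegenerate, so convergence holds in total variation for each $\phi$. By dominated convergence, it holds for the mixtures. This proves (i).

*Part 3: separating the conditional means.* Suppose now that $T\ge C\psi$, so that $m\asymp sp$ and $T-p\ge n/4$. Couple the two mixtures of Part 1, including their latent variables, so that the data agree with probability at least $0.98$. Let $z^+$ and $z^-$ be the normalized sums under $H_0$ and $H_1$. When the data agree, $z^+-z^-\in\mathcal M_1+\mathcal M_2$.

On the times $p<t\le T$, the vector $(1-L^2)^mz^\pm$ equals $\mathsf F_\pm\epsilon^\pm$ plus the contribution of earlier innovations. After its first $2m$ values, that contribution is annihilated by $a_\pm(L)$. It therefore lies in a fixed space of dimension $2m$.

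When the data agree, it follows that $\mathsf F_+\epsilon^+-\mathsf F_-\epsilon^-$ lies in a space $\mathcal N$ determined by $W$, of dimension at most $12m$. Hence

$$\|\epsilon^+-\epsilon^-\|^2\ge\|\mathsf F_-(\epsilon^+-\epsilon^-)\|^2\ge\operatorname{dist}\big((\mathsf F_--\mathsf F_+)\epsilon^+,\mathcal N\big)^2 .$$

Under $H_0$, $\epsilon^+$ is independent of $W$. Given $W$, the right side is a Gaussian quadratic form. By Lemma 6.4(c), its mean is at least $cm^2-48m$ and its variance is at most eight times its mean. By Chebyshev's inequality, it exceeds $cm^2$ with probability at least $0.98$.

With equal data, differences of conditional means are minus the differences of innovations. So, with probability at least $0.96$,

$$\text{the data agree and}\quad\sum_{u=1,2}\|\mu_{H_0}(u)-\mu_{H_1}(u)\|^2\ge c(sp)^2.\tag{11}$$

Given $\phi$, couple each relay model to its limit. When they agree, their innovations at times $t>p$ differ by $\sigma$ times a linear function of $\eta$. This difference tends to zero in probability. For small $\sigma$, (11) therefore holds within $\mathcal V$ with probability at least $3/4$.

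*Part 4: the term $s\log N$.* Suppose that $T\ge C\psi$ and $\log N>sp^2$; in particular, $N$ is large. We adapt the sparse priors of Ren et al. (2015) and Cai and Guo (2017). Put

$$K=\Big\lfloor\frac{N-2}2\Big\rfloor,\qquad s_0=s-1,\qquad r^2=\frac{s_0\log N}{24T}\le\frac1{64},\qquad\gamma_0=\frac{r^2}{1+r^2}.$$

Let $\xi\in\mathbb R^K$ have entries $r/\sqrt{s_0}$ on a uniformly random set of size $s_0$, and zeros elsewhere. Take $K$ white noise nodes $U_t$ and $K$ nodes $\tilde U_t=U_{t-1}+\eta_t$. Set

$$X_t(2)=\xi'U_{t-1}+\epsilon_t(2),\qquad X_t(1)=\pm\{\gamma_0X_{t-1}(2)-\xi'\tilde U_{t-1}\}+\epsilon_t(1).$$

These networks are acyclic and belong to $\mathcal V$. Given $\xi$, the data are a function of $T+2$ independent copies of $(U_{t-2},\eta_{t-1},X_{t-1}(2),X_t(1))$.

The last two coordinates are uncorrelated. Their variances are at least one and depend on neither $\xi$ nor the sign. After standardization, their covariance with the first $2K$ coordinates is $A\otimes\xi'$, where $A$ is $2\times2$ and $\|A\|_F^2\le3$.

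Let $f_\xi$ be the density of one copy, and let $f_0$ be the density with this cross-covariance set to zero. Gaussian integration gives

$$\int\frac{f_\xi f_{\tilde\xi}}{f_0}=\det\big(I_2-\langle\xi,\tilde\xi\rangle AA'\big)^{-1}\le e^{6\langle\xi,\tilde\xi\rangle}.$$

The overlap of two independent supports is hypergeometric, and its exponential moments are bounded by the binomial ones. For either sign, the chi-squared divergence of the mixture from $f_0^{\otimes(T+2)}$ is therefore at most

$$(1+s_0\sqrt N/K)^{s_0}-1\le\exp(s_0^2\sqrt N/K)-1 .$$

Since $s_0\le\log N$ and $N$ is large, the two mixtures can be coupled to agree with probability at least $0.98$. Their values of $\theta^{(1)}(1,2)$ differ by $2\gamma_0\ge cs\log N/T$.

When the data agree, the conditional means at node 1 differ by

$$2\gamma_0X_{t-1}(2)-(\xi+\tilde\xi)'\tilde U_{t-1},\qquad\|\xi+\tilde\xi\|^2\ge2r^2 .$$

Apply (G1), with a union bound over the at most $N^{2s}$ pairs $(\xi,\tilde\xi)$. With probability at least $0.98$, the second term has norm at least $r\sqrt T$ and the first has norm at most $4r^2\sqrt T$. So (11) holds with $s\log N$ in place of $(sp)^2$, with probability at least $3/4$.

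*Part 5: conclusion.* Let $T\ge C\psi$. Use Parts 1–3 if $\log N\le sp^2$, and Part 4 otherwise. In either case we have two mixtures whose values of $\theta^{(1)}(1,2)$ differ by at least $c\psi/T$. With probability at least $3/4$, their data agree while their conditional means are at squared distance at least $c\psi$.

When the data agree, any estimator misses one of the two coefficients by at least half their distance. This gives the term $\psi/T$ in (ii). The term $T^{-1/2}$ follows from two networks with a single edge of weight $\pm c/\sqrt T$, whose Kullback–Leibler divergence is at most $4c^2$.

In the same way, the equal mixture of the two priors has Bayes risk at least $c\psi$ for the summed squared error at nodes 1 and 2. For (iii), use this prior independently on $M$ independent blocks, each of length at least $\lfloor T/M\rfloor$. The Bayes risks add. The model class is invariant under relabeling, so the minimax risk is the same at every node. It is therefore at least $cM\psi/T$. ∎
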